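# Design-Specific Rate Minimaxity for the ℓ_q Loss in ℓ_r Balls and Its Computational Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the $\ell_q$ error of an estimator of sparse regression coefficients with the minimax risk of the design matrix at hand. Let $k$ be the effective sparsity of an $\ell_r$ ball, $0\le r\le1$. On every design satisfying the usual conditions for the $\ell_2$ loss, one polynomial-time variant of the Dantzig selector comes within a factor $k^{(q-2)_+/q^2}$ of that design's minimax risk, up to logarithms, for all $1\le q\le\infty$. Under the planted clique hypothesis, no polynomial-time estimator has a smaller exponent. Efficient rate minimaxity up to logarithms is therefore possible exactly for $q\le2$ and $q=\infty$. For $\ell_1$ balls we also find the optimal exponent over arbitrary designs, $(q-1)/q^2$ for $q\ge2$, and the full tradeoff between risk and running time on well-conditioned designs. These two results use established variants of the hardness hypothesis.

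**Keywords:** minimax, fixed design, oracle inequality, Dantzig selector, linear programming, planted clique

## 1. Introduction

In a regression problem the design matrix is known before any estimator is chosen. The natural benchmark is therefore the smallest worst-case error attainable with that matrix. This paper determines how closely the benchmark can be approached in a given amount of computing time.

Let $y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times p}$ has columns of length at most $\sqrt n$, $\varepsilon\sim N(0,\sigma^2I_n)$ and $\sigma$ is known. Put $A=X/\sqrt n$ and $\theta=\sqrt n\beta/\sigma$, and divide $y$ by $\sigma$. The model becomes

$$y=A\theta+z,\qquad z\sim N(0,I_n),\qquad \max_j\|Ae_j\|\le1. \tag{1}$$

For an integer $2\le k\le p$ and $0\le r\le1\le q\le\infty$, define

$$\Theta_r=\Big\{\theta:\sum_j|\theta_j|^r\le k\Big\},\qquad \mathscr R_q(\Theta_r;A)=\inf_\delta\sup_{\theta\in\Theta_r}E_\theta\|\delta(y)-\theta\|_q,$$

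with $0^0=0$. An $\ell_r$ ball of radius $R$ for $\beta$ corresponds to $k=(R\sqrt n/\sigma)^r$.

For orthonormal designs the risk is $k^{1/q}$ up to a logarithm (Donoho and Johnstone, 1994). Ye and Zhang (2010) proved that no design does better. They also showed that the Lasso (Tibshirani, 1996) and the Dantzig selector (Candès and Tao, 2007) attain this rate under $\ell_q$ cone invertibility conditions. For $q\le2$ these conditions are mild. For $q>2$ they are much stronger, and a design that is well conditioned for the $\ell_2$ loss need not satisfy them. Two questions then arise. Which estimator attains the minimax risk of such a design, and can it be computed?

We find the smallest factor by which an estimator must exceed $\mathscr R_q(\Theta_r;A)$, uniformly over a class of designs. Up to $k^{o(1)}$, the answers are as follows.

| Designs | Ball | Loss | Time | Optimal factor |
|---|---|---|---|---|
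| well conditioned | $0\le r\le1$ | $1\le q\le\infty$ | polynomial | $k^{(q-2)_+/q^2}$ |
| arbitrary | $r=1$ | $2\le q\le\infty$ | polynomial | $k^{(q-1)/q^2}$ |
| well conditioned | $r=1$ | $1\le q\le\infty$ | $\exp(k^{\tau+o(1)})$, $0<\tau<1$ | $k^{(1-\tau)(q-2)_+/q^2}$ |

The upper bounds are unconditional and hold in finite samples. The matching lower bounds are reductions from planted clique, bipartite planted clique and sparse principal component analysis, respectively. In the first row the factor peaks at $q=4$, where it is $k^{1/8}$. In the second row it is $k^{1/4}$ for the ordinary $\ell_2$ loss.

Section 2 gives lower bounds that depend on the design. Section 3 introduces the estimator and its oracle inequality. Section 4 proves that the resulting exponents are optimal, and Section 5 lists what remains open. Proofs are collected in the appendix.

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\Sigma=A^\top A$, and $|h|_{(j)}$ for the $j$-th largest absolute entry of $h$. The letter $C$ denotes absolute constants, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and TV is total variation distance. The exponents in the table are zero at $q=\infty$.

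## 2. Design-Specific Lower Bounds for the Estimation Risk

For an integer $1\le s\le k$, consider the contrasts

$$\mathscr A_s=\big\{j^{1/q-1}v:\ v\in\{0,\pm1\}^p,\ \|v\|_0=j,\ 1\le j\le s\big\}.$$

There are at most $(2p+1)^s$ of them, and each has unit norm in the dual of $\ell_q$. A family of *instruments* $W=(w_a,\,a\in\mathscr A_s)$ assigns a vector $w_a\in\mathbb R^n$ to each contrast. Its cost, and the least cost, are

$$\kappa(W)=k\max_a\|a-A^\top w_a\|_\infty+E\max_a|w_a^\top z|,\qquad \kappa_s=\inf_W\kappa(W). \tag{2}$$

The first term is the largest bias of $w_a^\top y$ for $a^\top\theta$ on $\Theta_1$, and the second is the largest noise. For $s=1$ these quantities do not depend on $q$.

**Theorem 1** *For every design in (1) and all $0\le r\le1\le q\le\infty$,*

$$\mathscr R_q(\Theta_r;A)\ge\max\Big\{\frac{k^{1/q}}4,\ \frac{\kappa_1}{C(\log p)^{3/2}}\Big\}. \tag{3}$$

*Moreover, for every $1\le s\le k$,*

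$$\mathscr R_q(\Theta_1;A)\ge\frac{\kappa_s}{C\log p}. \tag{4}$$

**Remark 2** *The first term of (3) is a crude form of Theorem 1 of Ye and Zhang (2010). The second says that exact sparsity does not help with a single coefficient: the bias must be controlled on the whole $\ell_1$ ball even when $r=0$. To prove this, we imitate a dense vector by a sparse compound Poisson vector. For (4), we convert a dual solution of (2) into a prior and shrink it by repeatedly taking posterior means.*

## 3. Oracle Inequalities and Upper Bounds for the ℓ_q Loss

### 3.1 A Dantzig Selector with Optimized Instruments

Let $\mathscr X_1$ be the class of all designs in (1). For $M\ge1$, let $\mathscr X_2=\mathscr X_2(M)$ consist of the designs satisfying

$$\begin{aligned}
\|u\|&\le M\sqrt k\,\|\Sigma u\|_\infty&&\text{whenever }\|u\|_1\le4\max_{|J|=k}\|u_J\|_1,\\
\|u\|&\le M\sqrt k\,\max\{\|\Sigma u\|_\infty,\|u\|_1/k\}&&\text{for all }u.
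\end{aligned} \tag{5}$$

We call these designs *well conditioned*. In the notation of Ye and Zhang (2010), (5) reads $CIF_2^*(3,k)\ge1/M$ and $M_2(1,k)\le M\sqrt k$. These are the design conditions of their Theorem 17 for $q=2$.

Given instruments $W$ and a number $\kappa\ge\kappa(W)$, define a seminorm and an estimator by

$$G(v)=\max\Big\{4M\|A^\top v\|_\infty,\ \max_a|w_a^\top v|/\kappa\Big\},\qquad \widehat\theta\in\arg\min_b\big\{\|b\|_1+kG(y-Ab)\big\}. \tag{6}$$

This is a linear program. On $\mathscr X_1$ we take $M=1$.

**Theorem 3** *Let $\theta\in\Theta_r$. Suppose either that $\gamma=2$, $A\in\mathscr X_2$ and $0\le r\le1$, or that $\gamma=1$, $A\in\mathscr X_1$ and $r=1$. Put $\zeta=4\{1+G(z)\}$. Then $E\zeta\le CM\sqrt{\log p}$, and for every $z$,*

$$\|\widehat\theta-\theta\|_q\le M\zeta\Big\{(1+\log s)^{1/q}\kappa+(\kappa s^{-1/q})^{(1-\gamma/q)_+}k^{1/q}\Big\}. \tag{7}$$

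Nearly optimal instruments can also be found by linear programming, without using $y$.

**Proposition 4** *A randomized linear program of size polynomial in $n$ and $p^s$ returns $(W,\kappa)$ such that $\kappa(W)\le\kappa\le4\kappa_s$ with probability at least $1-e^{-p}$.*

Combining (7) with Theorem 1 bounds the risk of $\widehat\theta$ by the minimax risk of the same design.

**Theorem 5** *Under the conditions of Theorem 3, let $\kappa(W)\le\kappa\le4\kappa_s$, and suppose that $s=1$ or $r=1$. Then, for $1\le q\le\infty$,*

$$\sup_{\theta\in\Theta_r}E_\theta\|\widehat\theta-\theta\|_q\le CM^2(\log p)^3\,(k/s)^{(q-\gamma)_+/q^2}\,\mathscr R_q(\Theta_r;A). \tag{8}$$

With $s=1$, the estimator runs in polynomial time and depends on neither $q$ nor $r$. In particular, it is minimax up to logarithms for the $\ell_\infty$ loss over $k$-sparse vectors on every well-conditioned design. With $s=k$, it is minimax up to logarithms on the $\ell_1$ ball for every design and every $q$.

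### 3.2 Related Work

Under (5) alone, the results of Ye and Zhang (2010) control the $\ell_q$ loss for $q>2$ only through the $\ell_2$ loss. This gives the factor $k^{1/2-1/q}$ in place of $k^{(q-2)/q^2}$. Raskutti, Wainwright and Yu (2011) and Verzelen (2012) bound the minimax risk through spectral and null space properties of the design. Pathak and Ma (2024) find the worst-case $\ell_2$ risk over a class of designs and show that the Lasso can be suboptimal. Chen, Li, Tian and Zhu (2026) give $\ell_\infty$ lower bounds for Gaussian designs when both signal and noise may depend on the design.

The closest result that holds design by design concerns prediction. Zhang (2013) attains the minimax prediction risk on an $\ell_1$ ball within a logarithmic factor, in polynomial time, for every design. Theorem 6 (ii) below shows that this has no analogue for estimating the coefficients.

Penalized $\ell_1$ recovery with an optimized contrast matrix is due to Juditsky and Nemirovski (2011). Juditsky and Nemirovski (2026) compute risk bounds for $\ell_1$ recovery with arbitrary designs. For $s=1$ our instruments are closely related to the score vectors of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Near minimaxity for $r=1$ and $q=\infty$ is known from Donoho (1994) and Juditsky and Nemirovski (2020). Their argument needs a convex parameter set and treats one contrast at a time. Inequality (3) removes the first restriction and (4) removes the second. The moment matching behind (3) follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The idea of hiding a shift in a sparse Gaussian mixture appears in Kotekal and Gao (2024).

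Known computational gaps for sparse prediction rely on ill-conditioned designs (Zhang, Wainwright and Jordan, 2014; Buhai, Ding and Tiegel, 2024; Kelner et al., 2024). Closest in mechanism to Section 4 is the work of Xie and Huang (2026). They obtain barriers for testing a linear functional from sparse canonical correlation analysis, whose hardness was studied by Gao, Ma and Zhou (2017). Our designs also conceal a correlation between two small groups of columns. We use the subsampling idea of Berthet and Rigollet (2013) and the conversion of graphs to Gaussian matrices of Ma and Wu (2015).

## 4. Lower Bounds under Limited Computing Time

### 4.1 Hardness Hypotheses

A randomized test *succeeds* if both of its error probabilities tend to zero. In each hypothesis, $\delta>0$ is arbitrary and fixed. The parameters grow or decay as fixed powers of one index, up to constant factors.

**(PC)** No polynomial-time test succeeds in detecting a planted $K$-clique in the random graph $G(N,1/2)$ when $K\le N^{1/2-\delta}$.

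**(BPC)** No polynomial-time test succeeds in detecting a planted $m\times K$ biclique in an $N_1\times N_2$ random bipartite graph of density $1/2$ when $m\le N_1^{1/2-\delta}$ and $K\le N_2^{1/2-\delta}$ (Brennan and Bresler, 2020).

**(SPCA)** Observe independent $Y_{ij}\sim N(\mu x_ix_j,1)$, $1\le i<j\le N$. Under the null, $x=0$. Under the alternative, the $x_i\in\{0,\pm1\}$ are iid, symmetric, and nonzero with probability $K/N$. If $K\mu\le N^{1/2-\delta}$, no test succeeds in time $\exp(N^{-\delta}\mu^{-2})$.

Ding, Kunisky, Wein and Bandeira (2019) give low-degree evidence for (SPCA), together with algorithms that essentially match it. Throughout, real numbers are handled to polynomially many bits.

### 4.2 The Optimal Exponents

Fix $q$, $r$ and a design class $\mathscr X$. An estimator *attains the exponent* $\rho>0$ if, for every fixed $c$,

$$\sup_{A,\theta}P_\theta\big\{\|\widehat\theta-\theta\|_q>k^\rho\,\mathscr R_q(\Theta_r;A)\big\}\to0\qquad(k\to\infty). \tag{9}$$

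The supremum is over $\theta\in\Theta_r$ and $A\in\mathscr X$ with $\max(n,p)\le k^c$. The estimator may be randomized and may use $k,q,r$ and $M$.

Let $\rho^*_0(\mathscr X)$ be the infimum of the exponents attainable in polynomial time. For $0<\tau<1$, let $\rho^*_\tau(\mathscr X)$ be the corresponding infimum for time $\exp(k^{\tau+o(1)})$.

**Theorem 6** *Let $M\ge M_0$, where $M_0$ is an absolute constant.*

*(i) Under (PC), for all $0\le r\le1\le q\le\infty$,*
$$\rho^*_0(\mathscr X_2)=(q-2)_+/q^2.$$

*(ii) Under (BPC), for $r=1$ and $2\le q\le\infty$,*
$$\rho^*_0(\mathscr X_1)=(q-1)/q^2.$$

*(iii) Under (SPCA), for $r=1$, $0<\tau<1$ and $1\le q\le\infty$,*
$$\rho^*_\tau(\mathscr X_2)=(1-\tau)(q-2)_+/q^2.$$

*The inequalities "$\le$" require no hypothesis. The inequality "$\ge$" in (iii) holds for all $0\le r\le1$.*

**Remark 7** *The hard designs are square and invertible. Their minimax risk is at most $k^{1/q+\eta}$, with $\eta>0$ as small as we please, so they are statistically almost as good as orthonormal designs. By (iii), attaining the minimax rate on all well-conditioned designs takes time $\exp(k^{1-o(1)})$ for every $2<q<\infty$. This is essentially the cost of best subset selection.*

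## 5. Discussion

The exponents come from interpolation. A linear program controls the largest coordinate of the error almost optimally, and (5) controls its $\ell_2$ norm. Hölder's inequality then bounds the norms in between. Theorem 6 (i) shows that no efficient method improves on this step by a power of $k$, uniformly over well-conditioned designs.

Three matters are left open. We have not optimized the logarithms in (8). For arbitrary designs and $1<q<2$, the bound (8) holds but we have no matching lower bound. Finally, for $r<1$ and $\tau>0$ we prove only the lower bound in (iii). A matching upper bound would follow from (4) with $\Theta_r$ in place of $\Theta_1$, and we do not know whether that inequality is true.

## Appendix A. Proofs

We use the following two-point bound. Suppose that a target equals $t_0+t$ under one prior and $t_0-t$ under another, and let $P_\pm$ be the two laws of $y$. By the triangle inequality, in any norm the average of the two risks is at least $\|t\|\{1-\mathrm{TV}(P_+,P_-)\}$. For point priors at $\theta\pm u$, the last factor is $2\Phi(-\|Au\|)$. This exceeds $1/4$ when $\|Au\|\le1$.

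**Proof of Theorem 1.**

*The first term of (3).* Put independent random signs on the first $k$ coordinates and zeros elsewhere. Conditionally on the other signs, each of these coordinates has expected absolute error at least $1/4$. Summing over them and applying Hölder's inequality gives $k^{1/q}/4$.

*The second term of (3).* Let $\omega=\max\{\|u\|_\infty:\|u\|_1\le k,\ \|Au\|\le1\}$. By the minimax theorem,

$$\min_w\big\{k\|e_j-A^\top w\|_\infty+\|w\|\big\}=\max\{u_j:\|u\|_1\le k,\ \|Au\|\le1\}\le\omega.$$

Hence $\kappa_1\le\omega\{1+\sqrt{2\log(2p)}\}$. Put $D=\lceil2\log_2k\rceil+1$, so that $\sqrt{D!}\ge k$. It suffices to prove

$$\mathscr R_\infty(\Theta_r;A)\ge\omega/(32D). \tag{10}$$

Bernstein's inequality states that $|f'(0)|\le D\max_{[-1,1]}|f|$ for polynomials $f$ of degree at most $D$. By the Hahn–Banach theorem, $f'(0)$ is represented on these polynomials by a signed measure on $[-1,1]$ of total variation at most $D$. Let $\Lambda$ be its positive part plus the reflection of its negative part. Then $\Lambda\ge0$ has mass $|\Lambda|\le D$, and

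$$\int x\,d\Lambda=1,\qquad \int x^d\,d\Lambda=0\quad\text{for odd }d\text{ with }3\le d\le D.$$

Let $Y(t)$ be a compound Poisson process with jump measure $\Lambda$, and let $\xi\sim N(0,1)$ be independent of it. Up to an $L_1$ error $O(t^2)$, the density of $Y(t)-t+\xi$ is

$$\varphi+t\Big\{\int\varphi(\cdot-x)\,d\Lambda(x)-|\Lambda|\varphi+\varphi'\Big\}.$$

Expand $\varphi(\cdot-x)=\varphi\sum_dx^dH_d/d!$ in Hermite polynomials. All odd terms of degree at most $D$ cancel. So the odd part of the density has $L_1$ norm at most

$$tD\Big(\sum_{d>D}1/d!\Big)^{1/2}+O(t^2)\le tD/k+O(t^2).$$

This bounds the TV distance between the two variables $\pm\{Y(t)-t\}+\xi$. For $\|a\|\le1$ it also bounds the distance between $\pm a\{Y(t)-t\}+z$, because $z$ is distributed as $a\xi$ plus an independent $N(0,I-aa^\top)$ vector.

Choose $u$ and $j_0$ with $\|u\|_1\le k/(16D)$, $\|Au\|\le1/(16D)$ and $u_{j_0}=\omega/(16D)$. With independent copies $Y_j$ of $Y$, set

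$$\theta_{j_0}=u_{j_0},\qquad \theta_j=\operatorname{sgn}(u_j)Y_j(|u_j|)\quad(j\ne j_0).$$

Split each $Y_j(|u_j|)-|u_j|$ into independent increments over short intervals, and reverse their signs one at a time. Letting the interval lengths tend to zero gives

$$\mathrm{TV}\big(A(\theta-u)+z,\ -A(\theta-u)+z\big)\le\|u\|_1D/k\le1/16.$$

A shift by $2Au$ costs at most a further $1/16$. Thus $\mathrm{TV}(A\theta+z,-A\theta+z)\le1/8$.

The expected total number of jumps is at most $k/16$, so there are at most $k/2$ jumps with probability at least $7/8$. On this event $\pm\theta\in\Theta_r$, since jumps have size at most one, $|\cdot|^r$ is subadditive, and $|u_{j_0}|^r\le k/2$. After conditioning both priors on the event, the distance is at most $3/8$. The two-point bound for coordinate $j_0$ gives (10).

*Proof of (4).* Write $\mathscr R=\mathscr R_q(\Theta_1;A)$ and

$$F(W)=E\max_a\big\{k\|a-A^\top w_a\|_\infty+|w_a^\top z|\big\}.$$

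Then $\kappa(W)\le2F(W)$.

Consider all joint laws of $(z,a,\epsilon,u)$ with $z\sim N(0,I_n)$, $a\in\mathscr A_s$, $\epsilon=\pm1$ and $u\in\Theta_1$. The value $F(W)$ is the maximum over these laws of

$$E\,a^\top u+E\,w_a^\top(\epsilon z-Au).$$

This expression is affine in $W$, and its coefficients range over a compact convex set in a finite-dimensional space. By the minimax theorem, some such law satisfies

$$E[\epsilon z-Au\mid a]=0,\qquad \inf_WF(W)=E\,a^\top u\le E\|E[u\mid a]\|_q.$$

Let $u_0$ be $E[u\mid a]/2$ multiplied by an independent random sign. Then $u_0\in\Theta_1$ and $\kappa_s\le4E\|u_0\|_q$. Jensen's inequality gives $E\|Au_0\|^2\le\operatorname{rank}(A)/4\le p/4$, and also

$$E\exp(t^\top Au_0)\le E\cosh(t^\top z/2)=\exp(\|t\|^2/8),\qquad t\in\mathbb R^n. \tag{11}$$

With fresh standard normal vectors $z_i$, define $y_i=Au_i+z_i$ and $u_{i+1}=E[u_i\mid y_i]$. By convexity, every $u_i$ lies in $\Theta_1$ and obeys the bound $\exp(\|t\|^2/8)$ of (11). For any estimator $\delta$, Jensen's inequality gives $E\|\delta(y_i)-u_{i+1}\|_q\le E\|\delta(y_i)-u_i\|_q$. Hence

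$$E\|u_i-u_{i+1}\|_q\le2\mathscr R.$$

Let $I(y_i)$ be the Kullback–Leibler divergence of the posterior law of $Au_i$ from its prior law. The variational formula for this divergence and (11) give

$$t^\top Au_{i+1}\le I(y_i)+\|t\|^2/8\quad\text{for all }t,$$

so $2\|Au_{i+1}\|^2\le I(y_i)$. The mutual information satisfies $EI(y_i)\le E\|Au_i\|^2/2$. Therefore

$$E\|Au_{i+1}\|^2\le E\|Au_i\|^2/4.$$

After $T=\lceil\log_4p\rceil$ steps, $E\|Au_T\|\le1/2$. The two-point bound shows that $\|u\|_q\le4\mathscr R\max(1,\|Au\|)$ for all $u\in\Theta_1$, and so $E\|u_T\|_q\le6\mathscr R$. Altogether $\kappa_s\le4(2T+6)\mathscr R$. ∎

**Proof of Theorem 3.** We have $EG(z)\le1+4M\sqrt{2\log(2p)}$, which bounds $E\zeta$.

Let $h=\widehat\theta-\theta$ and $S=\|h\|_1+kG(Ah)$. Take $J=\{j:|\theta_j|>1\}$ if $\gamma=2$, and $J=\emptyset$ if $\gamma=1$. In both cases $|J|\le k$ and $\|\theta_{J^c}\|_1\le k$. Comparing the objective in (6) at $\widehat\theta$ and at $\theta$ gives

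$$S\le2\|h_J\|_1+2k+2kG(z).$$

When $\gamma=2$, the first line of (5) gives $\|h_J\|_1\le\max\{\|h\|_1/4,\ Mk\|\Sigma h\|_\infty\}\le S/4$. Thus $S\le k\zeta$ in both cases. Using the second line of (5) when $\gamma=2$, we obtain

$$\|h\|_1\le k\zeta,\qquad \|h\|_\gamma\le M\zeta k^{1/\gamma}. \tag{12}$$

For $q\le\gamma$, (7) follows by Hölder's inequality.

For every contrast $a$,

$$a^\top h=(a-A^\top w_a)^\top h+w_a^\top Ah\le\kappa S/k\le\kappa\zeta.$$

Therefore $|h|_{(j)}\le\kappa\zeta j^{-1/q}$ for $j\le s$, which settles $q=\infty$. For $\gamma<q<\infty$,

$$\|h\|_q^q\le(\kappa\zeta)^q(1+\log s)+(\kappa\zeta s^{-1/q})^{q-\gamma}\|h\|_\gamma^\gamma,$$

and (12) completes the proof. ∎

**Proof of Proposition 4.** The map $W\mapsto E\max_a|w_a^\top z|$ is a norm on $\mathbb R^d$, where $d=n|\mathscr A_s|\ge p$. On its unit sphere, $\max_a\|w_a\|\le\sqrt{\pi/2}$.

Replace the expectation by an average over $T$ independent Gaussian vectors. By Gaussian concentration, the error at a given point of the sphere exceeds $1/8$ with probability at most $2e^{-T/(64\pi)}$. The sphere has a $1/8$-net of size at most $17^d$. So for $T=Cd$, with probability at least $1-e^{-d}$, the average is within a factor 2 of the norm for all $W$.

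Let $\widehat\kappa(W)$ be the resulting version of (2). Minimize it by linear programming, and return the minimizer $W$ together with $\kappa=2\widehat\kappa(W)$. ∎

**Proof of Theorem 5.** Write $\mathscr R=\mathscr R_q(\Theta_r;A)$. Theorem 1 gives $k^{1/q}\le4\mathscr R$ and $\kappa\le L\mathscr R$, where $L=C(\log p)^{3/2}\ge1$. For $q\le\gamma$, insert these bounds in (7). For $q>\gamma$, use in addition

$$(\kappa s^{-1/q})^{1-\gamma/q}k^{1/q}\le L\mathscr R\,(k^{1/q}/\mathscr R)^{\gamma/q}(k/s)^{(q-\gamma)/q^2}\le4L\mathscr R\,(k/s)^{(q-\gamma)/q^2}.\qquad∎$$

**Proof of Theorem 6.** Let $(\gamma,\tau)$ be $(2,0)$, $(1,0)$ and $(2,\tau)$ in parts (i), (ii) and (iii). Put

$$\alpha=(1-\tau)(q-\gamma)_+/q^2,\qquad s=\lfloor k^\tau\rfloor.$$

Proposition 4, Theorem 5 and Markov's inequality show that every $\rho>\alpha$ is attainable in the allowed time.

For the converse we may assume that $\alpha>0$. Then $\gamma<q<\infty$ and $q\ge2$. Suppose that an estimator attains some $\rho<\alpha$ in the allowed time. We stop it at its time limit on every input. Fix $0<\eta<(\alpha-\rho)/4$. We construct a test that violates the relevant hypothesis. Below, "whp" means with probability tending to one.

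*Step 1: a Gaussian submatrix problem.* Set

$$\nu=k^{(1-\tau)/q},\qquad \mu=k^{-\tau/2-\eta},\qquad N_1=\lceil k^{2-\tau}/\nu^2\rceil,\qquad N\asymp k^{2-\tau+\eta},\qquad N_2=N-2N_1.$$

Note that $k\le N_1=o(N)$.

In (i) and (iii), take an instance of dimension $N$ with planted size $\lfloor k/4\rfloor$. Keep the block whose rows are the first $2N_1$ indices and whose columns are the other $N_2$. In (ii), take a $2N_1\times N_2$ instance with $\lceil2k^{1-\eta}/\nu\rceil$ planted rows and $\lfloor k/4\rfloor$ planted columns. For small $\delta$, all three instances meet the size conditions of their hypotheses.

In the two graph problems, replace each edge by an $N(\mu,1)$ variable. Replace each non-edge by a variable with density proportional to $\{2\varphi-\varphi(\cdot-\mu)\}_+$, which can be drawn by rejection sampling. The function in braces is negative only beyond $(\log2)/\mu$. A fair bit is therefore mapped to $N(0,1)$ up to a TV error smaller than every power of $1/k$.

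Split the rows into two halves. Up to a total TV error $o(1)$, the first half is

$$Z=\mu uv^\top+\text{iid }N(0,1)\text{ noise},\qquad u\in\{0,\pm1\}^{N_1},\quad v\in\{0,\pm1\}^{N_2}.$$

The second half has the same form, with the same $v$ and independent noise. Under the null the means vanish. Under the alternative, whp,

$$K:=\|v\|_0\in[k/8,k/2],\qquad m:=\|u\|_0\asymp k^{1-\eta}\nu^{-\gamma},$$

and the second half also has order $m$ planted rows. We condition on planted vectors with these properties. Observe that

$$\mu^2m\asymp k^{q\alpha-3\eta}\gg\log k,\qquad \mu^2s\le k^{-2\eta}. \tag{13}$$

In particular, the second half has at least $s$ planted rows.

The test tries every value of $K\le k/2$ and every signed set of $s$ rows of the second half. For each choice it lets $\xi$ be the signed sum of those rows divided by $\sqrt s$. There are at most $k(2N_1)^s$ choices. One of them, determined by the planted vectors, has the correct $K$ and

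$$\xi\sim N(8bv,I),\qquad b=\mu\sqrt s/8,$$

independently of $Z$. Steps 2 to 4 analyze this choice.

*Step 2: a regression problem.* Add Gaussian noise with covariance $(I_2-cc^\top)\otimes I$, where $c=(1/2,1/8)^\top$, to the pair $(\xi/2,\xi/8)$. This yields independent vectors $\widetilde\xi\sim N(4bv,I)$ and $y_2\sim N(bv,I)$.

Draw independent standard Gaussian $g,\widetilde g\in\mathbb R^{N_1}$ and $\widetilde Z\in\mathbb R^{N_1\times N_2}$. On the event $\|g\|^2\le2N_1$, which holds whp, define

$$\sqrt{N_1}\,B=\frac Z{\sqrt2}+\frac{g\widetilde\xi^{\,\top}}{2\sqrt{N_1}}+\Big(\frac I2-\frac{gg^\top}{4N_1}\Big)^{1/2}\widetilde Z,$$

$$y_1=\Big(\frac12+\frac{2b^2K}{N_1}\Big)g+\Big(\frac34-\frac{b^2K}{N_1}\Big)^{1/2}\widetilde g,\qquad A=\frac12\begin{pmatrix}I&B\\0&I\end{pmatrix},\qquad y=\begin{pmatrix}y_1\\y_2\end{pmatrix}.$$

Here $n=p=N_1+N_2\le k^3$.

Given $g$, the columns of $\sqrt{N_1}B$ are independent and Gaussian with identity covariance. At a TV cost $o(1)$ we may therefore drop the restriction on $g$ and assume that

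$$\sqrt{N_1}\,B=\frac\mu{\sqrt2}uv^\top+\frac{2b}{\sqrt{N_1}}gv^\top+Z_0, \tag{14}$$

where $Z_0$ is standard Gaussian and independent of $(g,\widetilde g,y_2)$.

Let

$$t=b\mu K/\sqrt{2N_1}\asymp\nu k^{-2\eta},\qquad \theta=2(-tu,\ bv).$$

Then $\|\theta\|_0\le k$ and $\|\theta\|_1=2tm+2bK=o(k)$. By Hölder's inequality, $\theta\in\Theta_r$ for all $r\in[0,1]$.

The residual $z=y-A\theta$ has blocks $z_2=y_2-bv$ and

$$z_1=\frac g2-\frac{bZ_0v}{\sqrt{N_1}}+\Big(\frac34-\frac{b^2K}{N_1}\Big)^{1/2}\widetilde g.$$

Thus $z\sim N(0,I)$. Moreover, by (14),

$$\operatorname{Cov}\big(z_{1i},\sqrt{N_1}B_{il}\big)=\frac{bv_l}{\sqrt{N_1}}-\frac{bv_l}{\sqrt{N_1}}=0.$$

All other covariances between $z$ and $B$ vanish trivially. Since $(z,B)$ is jointly Gaussian, $z$ is independent of $A$. Given $A$, the data therefore follow (1).

*Step 3: the design belongs to $\mathscr X_\gamma$ whp.* An $i\times j$ standard Gaussian matrix has norm at most $\sqrt i+\sqrt j+x$, except with probability $e^{-x^2/2}$ (Davidson and Szarek, 2001). By this fact, union bounds and (14), the following statements hold whp.

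(a) The columns of $B$ have length at most $1+o(1)$, and its rows have length at most $C\sqrt{N_2/N_1}$.

(b) Every $k\times2k$ submatrix of $Z_0$ has norm at most $C\sqrt{k\log p}$.

(c) Every $N_1\times d$ submatrix of $Z_0$, with $d=\lfloor N_1/\log p\rfloor$, has norm at most $C\sqrt{N_1}$.

(d) $\|Bv\|_q/\sqrt K\le\mu\sqrt{K/N_1}\,m^{1/q}+C\le Ck^{1/q}$.

In (d), the terms involving $g$ and $Z_0$ are bounded by their $\ell_2$ norms, as $q\ge2$. By (a), $A\in\mathscr X_1$.

Now let $\gamma=2$. Then $q>2$, so $N_1/k$ grows as a power of $k$ and $d/k\to\infty$. Also $\mu^2mK/N_1\asymp k^{-3\eta}$, so (14) gives $\|B-Z_0/\sqrt{N_1}\|=o(1)$ whp. Sort the entries of a vector $h_2$ by size and split them into blocks of length $d$. By (c),

$$\|Bh_2\|\le C\big(\|h_2\|+\|h_2\|_1/\sqrt d\big).$$

Hence, for every $h=(h_1,h_2)$ and large $k$,

$$\|h\|\le\|h_1+Bh_2\|+\|Bh_2\|+\|h_2\|\le C\|Ah\|+\|h\|_1/(8\sqrt k).$$

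Together with $\|Ah\|^2\le\|h\|_1\|\Sigma h\|_\infty$, this proves (5) with an absolute constant $M_0$.

*Step 4: the design has small minimax risk.* We exhibit instruments for $\mathscr A_k$. They depend on $v$, which is allowed because they serve only to bound $\mathscr R_q(\Theta_r;A)$. Let $a=(a_1,a_2)\in\mathscr A_k$.

If $\|a\|_0\le s$, take $w_a=(A^\top)^{-1}a$. The bias is zero, and $|w_a^\top z|\le s^{1/q}\|A^{-1}z\|_\infty$. By (a), the rows of $A^{-1}$ have length at most $C\sqrt{N_2/N_1}$.

If $\|a\|_0>s$, then $\|a\|\le s^{1/q-1/2}$. Put $\Pi=vv^\top/K$. By (14),

$$(I-\Pi)B^\top a_1=(I-\Pi)Z_0^\top a_1/\sqrt{N_1}=f+\widetilde f,$$

where $f$ retains the $k$ entries largest in absolute value and $\widetilde f$ retains the rest. The projection $I-\Pi$ maps $k$-sparse unit vectors to $2k$-sparse vectors of length at most one. So (b) gives

$$k\|\widetilde f\|_\infty\le\|f\|_1\le\sqrt k\|f\|\le Ck\sqrt{(\log p)/N_1}\;s^{1/q-1/2}.$$

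Take $w_a=2(a_1,\ a_2-\Pi B^\top a_1-f)$. Then $A^\top w_a-a=(0,\widetilde f)$, and

$$|w_a^\top z|/2\le(k^{1/q}+\|f\|_1)\|z\|_\infty+\|Bv\|_q\,|v^\top z_2|/K.$$

Combining the two cases and using (d),

$$\kappa_k\le C\log p\,\Big\{k^{1/q}+\sqrt{N_2/N_1}\,s^{1/q}+kN_1^{-1/2}s^{1/q-1/2}\Big\}\le C(\log p)\,k^{1/q+\eta/2}.$$

The last step uses $\sqrt{N_2/N_1}\asymp\nu k^{\eta/2}$, $k/\sqrt{N_1}\asymp\nu\sqrt s$ and $\nu s^{1/q}\le k^{1/q}$. Theorem 3, applied with the contrasts $\mathscr A_k$, now shows that whp

$$\mathscr R_q(\Theta_r;A)\le k^{1/q+\eta}. \tag{15}$$

*Step 5: the test.* For each choice in Step 1, run the estimator on $(A,y)$ and set

$$\widehat u_i=-\operatorname{sgn}(\widehat\theta_i)\,I\{|\widehat\theta_i|>t\},\qquad i\le N_1.$$

Reject the null if, for some choice, $1\le\|\widehat u\|_0\le k$ and

$$\sum_{j=1}^k|Z^\top\widehat u|_{(j)}>4k\sqrt{\|\widehat u\|_0\log p}. \tag{16}$$

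There are at most $p^{4k}$ pairs $(\bar u,\bar v)$ of $k$-sparse vectors with entries in $\{0,\pm1\}$. By a union bound, whp all of them satisfy

$$|\bar u^\top(Z-\mu uv^\top)\bar v|\le4k\sqrt{\|\bar u\|_0\log p}. \tag{17}$$

Under the null, the test therefore rejects with vanishing probability, whatever the estimator returns.

Under the alternative, consider the correct choice. By (9) and (15), whp

$$\|\widehat\theta-\theta\|_q\le k^{1/q+\rho+\eta}.$$

On the other hand, $tm^{1/q}\asymp k^{1/q+\alpha-2\eta-\eta/q}$, which is larger by a power of $k$ because $4\eta<\alpha-\rho$. Every index with $\widehat u_i\ne u_i$ has $|\widehat\theta_i-\theta_i|\ge t$. Hence $\widehat u$ and $u$ differ in $o(m)$ coordinates. By (17),

$$\widehat u^\top Zv\ge(1-o(1))\mu mK-4k\sqrt{2m\log p}.$$

By (13), this exceeds the threshold in (16) for large $k$. So the test rejects whp.

The test runs in polynomial time when $\tau=0$, which contradicts (PC) in (i) and (BPC) in (ii). When $\tau>0$ it runs in time $\exp(k^{\tau+o(1)})$. Since $\mu^{-2}=k^{\tau+2\eta}$, this contradicts (SPCA) for small $\delta$. Steps 1 to 5 apply to every $r\in[0,1]$ when $\gamma=2$, which proves the last assertion of the theorem. ∎
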